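# A short convergence proof for a Halpern extragradient method in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maluleka, Ugwunnadi, Okeke and Aphane stated a strong convergence theorem for a Halpern extragradient method in Hadamard spaces. The method seeks a common solution of finitely many pseudomonotone, Lipschitz-type equilibrium problems and the fixed point problem of a Δ-demiclosed θ-generalized demimetric mapping. We give a short proof that needs no case distinction, no preliminary boundedness argument and no convexity of the solution set. Two conditions used in the original proof are missing from the printed statement: the relaxation parameters must satisfy στθ ≤ 2, and the step sizes must stay below the usual extragradient bound. We prove the theorem under these conditions and show by examples that it is false without either of them.

**Keywords.** Δ-convergence; Extragradient method; Generalized demimetric mapping; Hadamard space; Pseudomonotone equilibrium problem.

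## 1. Introduction

Let $S$ be a nonempty closed convex subset of a Hadamard space $(X,d)$, and let $L:S\times S\to\mathbb R$. The equilibrium problem of Blum and Oettli [4] asks for a point of
$$EP(L)=\{p\in S: L(p,y)\ge0\ \text{ for all } y\in S\}.$$

For pseudomonotone $L$, a standard method is the extragradient iteration, which goes back to Korpelevich [12] and was adapted to equilibrium problems in [6, 15]. Khatibzadeh and Mohebbi [9] carried it over to Hadamard spaces and obtained strong convergence by adding Halpern's anchor [7]. Hieu, Muu and Anh [8] treated several bifunctions in Hilbert spaces by keeping the extragradient output farthest from the current iterate. Maluleka, Ugwunnadi, Okeke and Aphane [14] combined these devices with a fixed point problem for the following class of mappings.

**Definition 1.1** ([17]). Let $\theta>0$. A mapping $T:S\to S$ with nonempty fixed point set $F(T)$ is *θ-generalized demimetric* if $d^2(p,Tp)\le\theta\langle\overrightarrow{px},\overrightarrow{pTp}\rangle$ for all $p\in S$ and $x\in F(T)$.

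The bracket is the quasilinearization of [3], so that $2\langle\overrightarrow{px},\overrightarrow{pTp}\rangle=d^2(p,Tp)+d^2(p,x)-d^2(Tp,x)$. The definition therefore says exactly that
$$d^2(Tp,x)\le d^2(p,x)+\Big(1-\frac2\theta\Big)d^2(p,Tp)\qquad(p\in S,\ x\in F(T)).\tag{1.1}$$

This paper gives a simpler proof of the main result of [14], its Theorem 3.1.

**Remark 1.2.** That theorem needs two corrections.

1. Its step sizes lie in $[a,b]\subset(0,d)$, but the number $d$ is never defined. The proof in [14] uses $1-2c_j\lambda_k>0$, where $c_1,c_2$ are the Lipschitz-type constants. Accordingly, we read this number as $\min\{1/(2c_1),1/(2c_2)\}$.
2. The proof in [14] asserts that the relaxation of $T$ with parameters $\sigma,\tau$ is quasi-nonexpansive. This is guaranteed only when $\sigma\tau\theta\le2$, which is not assumed there. Whenever $\sigma\tau\theta>2$, the printed theorem has a counterexample on the real line (Example 5.1).

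We prove the theorem for all $\sigma\tau\theta\le2$, equality included, and thus for every triple $(\sigma,\tau,\theta)$ for which it is true.

The proof in [14] establishes convexity of the solution set and boundedness of the iterates. It then treats two cases, using quasilinearization estimates and the sequence lemmas of Xu [18] and Maingé [13]. The shortest alternative we know follows Khatibzadeh and Mohebbi [10, Theorem 2.3], who treat Halpern iterations of strongly quasi-nonexpansive sequences of mappings. That route also needs convexity and boundedness. In addition, one must verify strong quasi-nonexpansiveness and demiclosedness of the composite iteration maps and apply a subsequence lemma of Saejung and Yotkaew [16]. A related sequence lemma is used in the recent paper [2].

Our argument rests on one recursion,
$$d^2(p_{k+1},x)\le(1-\alpha_k)\,d^2(p_k,x)+\alpha_k\big(d^2(u,x)-E_k\big),$$
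where $u$ is the anchor and $x$ is a solution nearest to $u$. The quantity $E_k$ is essentially $d^2(u,p_k)$ plus the residuals weighted by $1/\alpha_k$. A bound on $E_k$ along a subsequence gives boundedness, vanishing residuals and a bound on the distance to $u$ all at once. It follows that $\liminf E_k\ge d^2(u,x)$, and the recursion then gives convergence directly.

The ingredients have precedents. Lemma 2.1 is the extragradient computation of [9, 15], with the comparison point left free. Keeping the negative term of the CAT(0) inequality in the Halpern step is done in [10]. Dividing residuals by $\alpha_k$ is a device from Hilbert space work on split problems; see, e.g., [19]. What we add is a way of combining them that makes the other steps listed above unnecessary.

## 2. Preliminaries

Write $(1-t)p\oplus tq$ for the point of the geodesic from $p$ to $q$ at distance $t\,d(p,q)$ from $p$. A Hadamard space is a complete geodesic space in which
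$$d^2\big((1-t)p\oplus tq,\,y\big)\le(1-t)d^2(p,y)+t\,d^2(q,y)-t(1-t)d^2(p,q)\tag{2.1}$$
for all $p,q,y$ and $t\in[0,1]$. For positive weights with $\alpha+\beta+\gamma=1$, we use the convention of [5] adopted in [14]:
$$\alpha u\oplus\beta p\oplus\gamma q:=(1-\gamma)\Big(\frac{\alpha}{1-\gamma}u\oplus\frac{\beta}{1-\gamma}p\Big)\oplus\gamma q.\tag{2.2}$$

A bounded sequence $\{x_k\}$ *Δ-converges* to $p$ if, for every subsequence $\{x_{k_j}\}$, the point $p$ is the unique minimizer of $\limsup_j d(x_{k_j},\cdot)$. Clearly, if also $d(x_k,x_k')\to0$, then $\{x_k'\}$ Δ-converges to $p$.

We use the following standard compactness fact (see [11] and [1, Chapter 3]).

**(F)** Every bounded sequence $\{x_k\}$ in $S$ has a subsequence that Δ-converges to some $p\in S$, and $d(u,p)\le\limsup_k d(u,x_k)$ for every $u\in X$.

The mapping $T$ is *Δ-demiclosed at $0$* if $Tp=p$ whenever a sequence $\{x_k\}\subset S$ Δ-converges to $p$ and $d(x_k,Tx_k)\to0$. The assumptions on a bifunction $L$ are those of [14]:

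- **(A1)** $L(p,\cdot)$ is convex and lower semicontinuous for each $p\in S$.
- **(A2)** $L$ is pseudomonotone: $L(p,q)\ge0$ implies $L(q,p)\le0$.
- **(A3)** There are $c_1,c_2>0$ such that $L(p,w)+L(w,z)\ge L(p,z)-c_1d^2(p,w)-c_2d^2(w,z)$ for all $p,w,z\in S$.
- **(A4)** $\limsup_kL(x_k,y)\le L(p,y)$ for all $y\in S$ whenever $\{x_k\}\subset S$ Δ-converges to $p$.

Under (A1), the proximal minimizers below exist and are unique [1, Section 2.2].

**Lemma 2.1.** *Let $L$ satisfy (A1) and (A3), and let $p\in S$ and $\lambda>0$. Put*
$$w=\operatorname*{argmin}_{y\in S}\Big\{L(p,y)+\frac{d^2(p,y)}{2\lambda}\Big\},\qquad z=\operatorname*{argmin}_{y\in S}\Big\{L(w,y)+\frac{d^2(p,y)}{2\lambda}\Big\}.$$
*Then, for every $y\in S$,*
$$(1-2\lambda c_1)d^2(p,w)+(1-2\lambda c_2)d^2(w,z)\le d^2(p,y)-d^2(z,y)+2\lambda L(w,y).$$

*Proof.* Let $v\in S$, and let $m$ minimize $f=2\lambda L(v,\cdot)+d^2(p,\cdot)$ on $S$. By convexity and (2.1),
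$$f(m)\le f\big((1-t)m\oplus ty\big)\le(1-t)f(m)+tf(y)-t(1-t)d^2(m,y).$$
Subtracting $f(m)$, dividing by $t$ and letting $t\downarrow0$ gives $f(m)+d^2(m,y)\le f(y)$. In particular,
$$\begin{aligned}
2\lambda L(p,w)+d^2(p,w)+d^2(w,z)&\le2\lambda L(p,z)+d^2(p,z),\\
2\lambda L(w,z)+d^2(p,z)+d^2(z,y)&\le2\lambda L(w,y)+d^2(p,y).
\end{aligned}$$
Add these inequalities and apply (A3). □

## 3. Main Results

**Theorem 3.1.** *Let $S$ be a nonempty closed convex subset of a Hadamard space. Let $L_1,\dots,L_N:S\times S\to\mathbb R$ satisfy (A1)–(A4), and let $c_1,c_2$ be the maxima of their respective constants in (A3). Let $T:S\to S$ be θ-generalized demimetric, with $\theta>0$, and Δ-demiclosed at $0$. Suppose that*
$$\Gamma:=F(T)\cap\bigcap_{i=1}^NEP(L_i)\ne\emptyset.$$
*Let $\sigma,\tau\in(0,1]$ satisfy $\sigma\tau\theta\le2$, and let $\alpha_k,\beta_k,\gamma_k\in(0,1)$ satisfy $\alpha_k+\beta_k+\gamma_k=1$. Given $u,p_1\in S$, define*
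$$\begin{cases}
w_{ki}=\operatorname*{argmin}_{y\in S}\{L_i(p_k,y)+\frac1{2\lambda_k}d^2(p_k,y)\},& i=1,\dots,N,\\[2pt]
z_{ki}=\operatorname*{argmin}_{y\in S}\{L_i(w_{ki},y)+\frac1{2\lambda_k}d^2(p_k,y)\},& i=1,\dots,N,\\[2pt]
\bar z_k=\text{any of }z_{k1},\dots,z_{kN}\text{ that is farthest from }p_k,\\[2pt]
q_k=(1-\sigma)\bar z_k\oplus\sigma\big[(1-\tau)\bar z_k\oplus\tau T\bar z_k\big],\\[2pt]
p_{k+1}=\alpha_ku\oplus\beta_kp_k\oplus\gamma_kq_k.
\end{cases}\tag{3.1}$$
*Assume that*

- *(C1) $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;*
- *(C2) $0<\liminf_k\gamma_k\le\limsup_k\gamma_k<1$;*
- *(C3) $0<a\le\lambda_k\le b<\min\{1/(2c_1),1/(2c_2)\}$ for all $k$.*

*Then $\Gamma$ has a unique point $P_\Gamma u$ nearest to $u$, and $d(p_k,P_\Gamma u)\to0$.*

*Proof.* Let $D=\inf_{y\in\Gamma}d(u,y)$. By (F), some minimizing sequence in $\Gamma$ Δ-converges to a point $x\in S$ with $d(u,x)\le D$. Demiclosedness and (A4) give $x\in\Gamma$, so a nearest point exists. Fix any nearest point $x$ and put $s_k=d^2(p_k,x)$. We show that $s_k\to0$, which also proves uniqueness.

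**Step 1: the recursion.** Put $\kappa=1-2b\max\{c_1,c_2\}>0$. By Lemma 2.1, for every $i$ and every $y\in S$,
$$\kappa\big[d^2(p_k,w_{ki})+d^2(w_{ki},z_{ki})\big]\le d^2(p_k,y)-d^2(z_{ki},y)+2\lambda_kL_i(w_{ki},y).\tag{3.2}$$
The left side is at least $\frac\kappa2d^2(p_k,z_{ki})$, and $L_i(w_{ki},x)\le0$ by (A2). Taking $y=x$ gives $d^2(\bar z_k,x)\le s_k-\frac\kappa2d^2(p_k,\bar z_k)$.

With $\rho=\sigma\tau$, we have $q_k=(1-\rho)\bar z_k\oplus\rho T\bar z_k$. Since $\rho\le2/\theta$, inequalities (2.1) and (1.1) give
$$d^2(q_k,x)\le d^2(\bar z_k,x)-\rho\Big(\frac2\theta-\rho\Big)d^2(\bar z_k,T\bar z_k)\le s_k-\frac\kappa2d^2(p_k,\bar z_k).\tag{3.3}$$

By (2.2), $p_{k+1}=(1-\gamma_k)m_k\oplus\gamma_kq_k$, where $m_k=\frac{\alpha_k}{1-\gamma_k}u\oplus\frac{\beta_k}{1-\gamma_k}p_k$. Applying (2.1) twice, we get
$$s_{k+1}\le\alpha_kD^2+\beta_ks_k+\gamma_kd^2(q_k,x)-\frac{\alpha_k\beta_k}{1-\gamma_k}d^2(u,p_k)-\gamma_k(1-\gamma_k)d^2(m_k,q_k).$$
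Inserting (3.3) yields
$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_k(D^2-E_k),\tag{3.4}$$
where
$$E_k=\frac{\beta_k}{1-\gamma_k}d^2(u,p_k)+\frac{\gamma_k}{\alpha_k}\Big[\frac\kappa2d^2(p_k,\bar z_k)+(1-\gamma_k)d^2(m_k,q_k)\Big].$$

**Step 2: $\liminf_kE_k\ge D^2$.** We may assume that $E:=\liminf_kE_k$ is finite. Throughout this step, $k$ runs along a subsequence on which $E_k\to E$.

By (C1) and (C2), $\beta_k/(1-\gamma_k)\to1$ and $\gamma_k(1-\gamma_k)/\alpha_k\to\infty$. Hence $\limsup d^2(u,p_k)\le E$, while $d(p_k,\bar z_k)$ and $d(m_k,q_k)$ tend to $0$. Also $d(p_k,m_k)=\frac{\alpha_k}{1-\gamma_k}d(u,p_k)\to0$. Thus
$$\limsup d^2(u,p_k)\le E,\qquad d(p_k,\bar z_k)\to0,\qquad d(p_k,q_k)\to0.\tag{3.5}$$
By (F), we may assume that $p_k$ Δ-converges to some $p\in S$ with $d^2(u,p)\le E$. It suffices to show that $p\in\Gamma$, because then $D^2\le d^2(u,p)\le E$.

By (3.5), $\bar z_k$ Δ-converges to $p$ and $\rho\,d(\bar z_k,T\bar z_k)=d(\bar z_k,q_k)\to0$. Hence $Tp=p$.

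Now fix $i$. Since $d(p_k,z_{ki})\le d(p_k,\bar z_k)\to0$ and the subsequence is bounded, we have
$$d^2(p_k,y)-d^2(z_{ki},y)\to0\qquad\text{for each }y\in S.$$
With $y=x$, inequality (3.2) therefore gives $d(p_k,w_{ki})\to0$, so $w_{ki}$ Δ-converges to $p$. With $y$ arbitrary, the left side of (3.2) is nonnegative and $\lambda_k\ge a$, so $\liminf L_i(w_{ki},y)\ge0$. By (A4), $L_i(p,y)\ge0$. Thus $p\in\Gamma$.

**Step 3: convergence.** Let $\varepsilon>0$. By Step 2, there is $K$ such that $D^2-E_k\le\varepsilon$ for all $k\ge K$. Then (3.4) gives $s_{k+1}-\varepsilon\le(1-\alpha_k)(s_k-\varepsilon)$ for $k\ge K$, and so
$$s_{k+1}-\varepsilon\le(s_K-\varepsilon)\prod_{j=K}^k(1-\alpha_j).$$
The product tends to $0$ because $\sum_j\alpha_j=\infty$. Hence $\limsup_k s_k\le\varepsilon$, and since $\varepsilon$ is arbitrary, $s_k\to0$. □

**Remark 3.2.** Although [14] defines three-point combinations by (2.2), its proof uses the bracketing
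$$p_{k+1}=\alpha_ku\oplus(1-\alpha_k)v_k,\qquad v_k=\frac{\beta_k}{1-\alpha_k}p_k\oplus\frac{\gamma_k}{1-\alpha_k}q_k.$$
In a curved space this may be a different point, but the theorem holds for this version too. Two applications of (2.1), followed by (3.3), give (3.4) with
$$E_k=(1-\alpha_k)d^2(u,v_k)+\frac{\gamma_k}{\alpha_k}\Big[\frac\kappa2d^2(p_k,\bar z_k)+\frac{\beta_k}{1-\alpha_k}d^2(p_k,q_k)\Big].$$
Since $\beta_k\gamma_k/\alpha_k\to\infty$ and $d(p_k,v_k)\le d(p_k,q_k)$, convergence of $E_k$ to $E<\infty$ along a subsequence again gives (3.5). The rest of the proof is unchanged.

**Corollary 3.3.** *Theorem 3.1 remains true after either or both of the following changes.*

*(i) Condition (C2) is replaced by $\alpha_k/(\gamma_k(1-\gamma_k))\to0$.*

*(ii) The condition $\sigma\tau\theta\le2$ is replaced by quasi-nonexpansiveness of the relaxed mapping, that is, $d\big((1-\sigma\tau)z\oplus\sigma\tau Tz,\,x\big)\le d(z,x)$ for all $z\in S$ and $x\in F(T)$.*

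*Proof.* Condition (C2) was used only for the two limits at the start of Step 2, and both follow from the condition in (i). The bound $\sigma\tau\theta\le2$ was used only to obtain $d(q_k,x)\le d(\bar z_k,x)$ in (3.3). □

## 4. Applications

Since $\sigma=\tau=1$ is allowed, a nonexpansive mapping can be used without relaxation.

**Theorem 4.1.** *Let $S$, the bifunctions $L_i$ and the sequences $\alpha_k,\beta_k,\gamma_k,\lambda_k$ be as in Theorem 3.1. Let $T:S\to S$ be nonexpansive, with $\Gamma\neq\emptyset$. Then the iteration (3.1) with $q_k=T\bar z_k$ converges to $P_\Gamma u$.*

*Proof.* Inequality (1.1) holds with $\theta=2$. Suppose that $x_k$ Δ-converges to $p$ and $d(x_k,Tx_k)\to0$. Then $\limsup d(x_k,Tp)\le\limsup d(x_k,p)$, so $Tp=p$ by uniqueness of the minimizer in the definition of Δ-convergence. Apply Theorem 3.1 with $\sigma=\tau=1$. □

## 5. Examples

These examples justify the corrections in Remark 1.2. In both, $X=S=\mathbb R$ and $N=1$.

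**Example 5.1** (the bound $\sigma\tau\theta\le2$ is sharp). Let $\sigma,\tau\in(0,1]$ and $\theta>0$ satisfy $\sigma\tau\theta>2$. Take $L_1=0$, $Tp=(1-\theta)p$ and any step sizes satisfying (C3). Then $T$ is continuous, (1.1) holds with equality, and $\Gamma=\{0\}$. Choose $\gamma\in(2/(\sigma\tau\theta),1)$ and put
$$\gamma_k=\gamma,\qquad\alpha_k=\frac{1-\gamma}{k+1},\qquad\beta_k=1-\gamma-\alpha_k,\qquad u=0,\qquad p_1=1.$$
All the other hypotheses of Theorem 3.1 hold. However, $\bar z_k=p_k$ and
$$p_{k+1}=(1-\alpha_k-\gamma\sigma\tau\theta)\,p_k,$$
so $|p_k|\ge(\gamma\sigma\tau\theta-1)^{k-1}\to\infty$. For instance, the values $\sigma=\frac12$, $\tau=\frac14$, $\theta=32$ and $\gamma=\frac34$ are allowed in [14, Theorem 3.1], and they give $p_{k+1}=-(2+\alpha_k)p_k$.

**Example 5.2** (the strict upper bound in (C3) cannot be dropped). Let $c>0$, let $T$ be the identity, and put $L_1(p,y)=2cp(y-p)$. Then $L_1(p,y)+L_1(y,p)=-2c(p-y)^2\le0$, and
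$$L_1(p,w)+L_1(w,z)-L_1(p,z)=2c(w-p)(z-w)\ge-c(p-w)^2-c(w-z)^2.$$
Thus (A1)–(A4) hold with $c_1=c_2=c$, and $\Gamma=\{0\}$. For $\lambda_k=1/(2c)$, we get $w_{k1}=0$ and $z_{k1}=p_k$. If $u=p_1=1$, then $p_k=1$ for all $k$, whereas $P_\Gamma u=0$.

## 6. Conclusion

With the two necessary corrections of Remark 1.2, the main theorem of [14] follows from the CAT(0) inequality, Δ-compactness and one extragradient estimate. The proof covers both bracketings of the three-point update and the boundary case $\sigma\tau\theta=2$, beyond which the statement is false.
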